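# EXACT WORST-CASE CONVERGENCE OF SELF-CORRECTION FOR CENSORED SURVIVAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-correction recalibrates a survival model by repeatedly composing its conditional cumulative distribution function (CDF) with its own D-calibration map. The existing guarantee is an upper bound in a censoring-weighted $L_2$ norm on a finite time horizon. We determine the worst-case error of the population iteration on the whole time axis, for arbitrary event and censoring distributions. We first prove a contraction in total variation with an optimal factor. We then identify one initial model that is exactly the least favorable after any number of corrections. Its error after $k$ corrections equals, up to explicit constants, the survival probability at the time $t$ where $\int_0^t d\Lambda/\log(1/G)$ reaches $k$. Here $\Lambda$ is the cumulative hazard and $G$ is the censoring CDF. Although this error can decay very slowly, the D-calibration error is at most $1/(k+1)$, including when the map conditions only on reduced covariates.

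## 1 INTRODUCTION

Post-hoc calibration aims to make the probabilities reported by a fitted survival model reliable without retraining it. A common target is D-calibration (Haider et al., 2020), which asks that predicted CDF values at event times be uniform after an adjustment for censoring. Anonymous (2026) turns the conditional version of this criterion into an update, called *self-correction*. Without censoring, one update returns the true conditional CDF. With censoring, the main result of that paper (its Proposition 2) shows that $k$ updates reduce the $L_2([0,\tau],G)$ error by a factor $G(\tau)^k$.

This result leaves three questions open. First, its norm gives little weight to times at which censoring is rare, whereas predictions are used at individual times and over individual intervals. Second, the factor $G(\tau)$ tends to one as the horizon grows, so the bound gives no rate for the full distribution. Third, there is no lower bound to show how many corrections are needed.

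We answer these questions by viewing self-correction as an operator on measures. The operator preserves a natural order, which reduces the worst-case problem to a single trajectory. Along that trajectory, the combined effect of all $k$ corrections satisfies a two-sided differential inequality whose gap does not grow with $k$.

The paper makes three contributions.

1. We prove that self-correction contracts toward the truth in total variation, with no continuity or support conditions, and that the factor is optimal (Theorem 1). We also strengthen the earlier $L_2$ inequality itself (Proposition 1).
2. As our main result, we find the exact worst-case error on the whole time axis for every number of corrections and every initial error level (Theorem 2). We evaluate it up to explicit constants by a one-dimensional integral (Theorem 3).
3. We bound the D-calibration error by $1/(k+1)$ for conditional, projected and marginal maps (Theorem 4). We also give an explicit global rate for Efron's algorithm on finite samples (Corollary 2).

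All proofs are in Appendix A.

## 2 RELATED WORK

**Post-processing** Kuleshov et al. (2018) recalibrate uncensored forecasts by composing them with the distribution of the probability integral transform. Methods for censored data use conformal adjustments (Qi et al., 2024), parametric transformations (Park et al., 2025) or isotonic regression (Jain et al., 2026). The closest work is Anonymous (2026), which introduced the procedure studied here. We keep that procedure and sharpen its analysis.

**Self-consistency** The update is a population form of the iteration of Efron (1967), an instance of the EM algorithm (Dempster et al., 1977). For a finite sample, Gu et al. (2020) and Bačák (2026) show convergence to the Kaplan–Meier estimator, the latter from an arbitrary starting point and uniformly before the last observed time. Mykland & Ren (1996) study the doubly censored analogue. The two right-censoring convergence theorems state no rate, and their proofs use induction over finitely many observed times.

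**Rates for EM** Classical theory describes the local rate of EM through the fraction of missing information (Dempster et al., 1977). Sharp sublinear rates are known for some singular parametric mixtures (Dwivedi et al., 2020). Information-geometric arguments give $O(1/k)$ bounds in Kullback–Leibler divergence (Csiszár & Tusnády, 1984; Kunstner et al., 2021; Aubin-Frankowski et al., 2022). Through Pinsker's inequality, such a bound yields order $k^{-1/2}$ in total variation for the observed data, provided the initial divergence is finite. For right censoring we obtain order $k^{-1}$ without that condition, together with matching bounds for the latent event-time distribution.

## 3 BACKGROUND ON SELF-CORRECTION

### 3.1 SURVIVAL DATA

We observe covariates $\boldsymbol Z$, the time $Y=\min(T,C)$ and the indicator $\delta=\mathbb I(T\le C)$. Except in Theorem 4(b), we condition on a fixed $\boldsymbol Z=\boldsymbol z$ and drop it from the notation. The event time $T\in(0,\infty)$ and the censoring time $C\in[0,\infty]$ are independent. Their distributions are otherwise arbitrary.

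Let $P$, $F$ and $S=1-F$ be the law, CDF and survival function of $T$, with $S(\infty)=0$. Write $G(t)=\mathbb P(C\le t)$ and $G(t-)=\mathbb P(C<t)$. The censoring rate is
$$\pi=\mathbb P(C<T)=\mathbb E\,S(C).$$

A *model* is a probability measure $Q$ on $(0,\infty]$ whose survival function $S_Q(t)=Q(t,\infty]$ is positive wherever $S$ is. Mass at $\infty$ is a prediction that the event never occurs. For $\tau\in[0,\infty]$, the total variation distance up to time $\tau$ is
$$d_\tau(Q,P)=\sup\{|Q(M)-P(M)|:\ M\subseteq(0,\tau]\text{ Borel}\}.$$
It dominates the uniform distance between the CDFs on $[0,\tau]$, and $d_\infty$ is the usual total variation distance.

### 3.2 THE CALIBRATION MAP

Starting from a fitted CDF $\hat F^{(0)}$, self-correction sets $\hat F^{(k+1)}=H^{(k)}\circ\hat F^{(k)}$, where
$$H^{(k)}(x)=\mathbb E\left[\mathbb I\big(\hat F^{(k)}(Y)\le x\big)\left\{\delta+(1-\delta)\frac{x-\hat F^{(k)}(Y)}{1-\hat F^{(k)}(Y)}\right\}\right].\tag{1}$$
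The D-calibration error of $\hat F^{(k)}$ is $\sup_{x\in[0,1]}|H^{(k)}(x)-x|$.

We work with Efron's form of the update. Define
$$K_cQ=P|_{(0,c]}+S(c)\,Q\big(\cdot\mid(c,\infty]\big),\qquad \mathcal TQ=\mathbb E[K_CQ],\qquad Q_k=\mathcal T^kQ_0,\tag{2}$$
with $K_cQ=P$ when $S(c)=0$. If $Q_0$ has a strictly increasing CDF, as in Anonymous (2026), the CDF of $Q_k$ is exactly $\hat F^{(k)}$ (Lemma 1). For other initial models, we define $\hat F^{(k)}$ to be the CDF of $Q_k$.

### 3.3 THE EXISTING GUARANTEE

Suppose that $F$, $G$ and $\hat F^{(0)}$ are continuous and strictly increasing, and that $\tau<\infty$ satisfies $\mathbb P(Y>\tau)>0$ and $\hat F^{(0)}(\tau)<1$. Proposition 2 of Anonymous (2026) states that
$$\|\hat F^{(k)}-F\|_{L_2([0,\tau],G)}\le G(\tau)^k\,\|\hat F^{(0)}-F\|_{L_2([0,\tau],G)}.\tag{3}$$

## 4 CONVERGENCE OF THE SELF-CORRECTION CALIBRATOR

### 4.1 CONTRACTION

Our first result controls the predicted probability of every event up to the horizon.

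**Theorem 1 (Total variation contraction).** *For every model $Q$ and every $\tau\in(0,\infty]$,*
$$d_\tau(\mathcal TQ,P)\le\mathbb E\big[\min\{S(C),d_\tau(Q,P)\}\,\mathbb I(C<\tau)\big].\tag{4}$$
*Consequently,*
$$\sup_{t\le\tau}|\hat F^{(k)}(t)-F(t)|\le d_\tau(Q_k,P)\le G(\tau-)^k\,d_\tau(Q_0,P).\tag{5}$$
*If $F$ is strictly increasing, the factor $G(\tau-)^k$ is the smallest possible for each $G$, each $k$ and each finite $\tau$.*

In particular, the error at any time $t$ is at most $G(t-)^k$, whatever the initial model. Integrating this pointwise bound gives
$$\|\hat F^{(k)}-F\|_{L_2([0,\tau],G)}\le\frac{G(\tau)^{k+1/2}}{\sqrt{2k+1}}\,d_\tau(Q_0,P).$$
This decays faster in $k$ than (3) and remains informative when $G(\tau)=1$. It measures the initial error differently from (3), so we also record an inequality that directly implies (3).

**Proposition 1 (Weighted $L_2$ bound).** *If $G$ is continuous, $G(0)=0$ and $S(\tau)>0$, then*
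$$\int_0^\tau\frac{|\hat F^{(k)}(t)-F(t)|^2}{G(t)^{2k}}\,dG(t)\le\int_0^\tau|\hat F^{(0)}(t)-F(t)|^2\,dG(t).$$

### 4.2 THE LEAST FAVORABLE INITIAL MODEL

We now remove the horizon. If $\pi=0$, then $\mathcal TQ=P$ for every model, so assume $\pi>0$.

Fix an initial error level $r\in(0,1]$. Let $Q_0^*$ be the model with survival function $\max\{S(t),r\}$ at finite $t$. It agrees with the truth except that the last fraction $r$ of events is predicted never to occur. Put
$$Q_k^*=\mathcal T^kQ_0^*,\qquad \rho_k(r)=Q_k^*(\{\infty\}).$$

**Theorem 2 (Exact worst case).** *For every $k\ge0$ and $r\in(0,1]$,*
$$\max_{Q_0:\ d_\infty(Q_0,P)\le r}d_\infty(Q_k,P)=\max_{Q_0:\ d_\infty(Q_0,P)\le r}\ \sup_{t<\infty}|\hat F^{(k)}(t)-F(t)|=\rho_k(r),$$
*and $Q_0^*$ attains both maxima. If $F$ is continuous, both suprema remain equal to $\rho_k(r)$ when $Q_0$ is restricted to continuous, strictly increasing CDFs with no mass at $\infty$.*

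The same initial model is therefore the worst for all $k$ at once. By the last statement, the value is unchanged on the class of models considered in Anonymous (2026).

### 4.3 THE SHARP RATE

To evaluate $\rho_k(r)$, let $\gamma(v)=\mathbb P(S(C)>v)$ and define
$$N_r(\epsilon)=\int_\epsilon^r\frac{dv}{v\log(1/\gamma(v))},\qquad \epsilon_k(r)=\inf\{\epsilon\in(0,r]:N_r(\epsilon)\le k\}.$$
The integrand is $0$ where $\gamma=0$ and $\infty$ where $\gamma=1$. If $F$ is continuous and strictly increasing, with cumulative hazard $\Lambda=-\log S$, the substitution $v=S(s)$ gives
$$N_1(S(t))=\int_0^t\frac{d\Lambda(s)}{\log(1/G(s))}.$$

**Theorem 3 (Matching bounds).** *For all event and censoring distributions with $\pi>0$, all $r\in(0,1]$ and all $k\ge1$,*
$$\frac{\pi}{2}\,\epsilon_k(r)\ \le\ \rho_k(r)\ \le\ 4\,\epsilon_k(r).\tag{6}$$
*If $S(C)>0$ almost surely, then also $\liminf_{k\to\infty}\rho_k(r)/\epsilon_k(r)\ge1$.*

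Informally, the worst-case iteration repairs the distribution from left to right. One unit of cumulative hazard near time $s$ costs $1/\log(1/G(s))$ corrections, and these costs add.

**Corollary 1 (Convergence regimes).** *Let $\pi>0$ and $r\in(0,1]$. Then $\rho_k(r)\to0$ if and only if $\gamma(v)<1$ for all $v>0$. Moreover, $\rho_k(r)^{1/k}\to\mathbb P(S(C)>0)$.*

Suppose that $T$ and $C$ are finite with support $[0,\infty)$, the setting of (3). Then self-correction converges uniformly on the whole time axis from every initial model. Its worst-case convergence is never geometric, however small the initial error level $r$ is.

### 4.4 CALIBRATION ERROR AND FINITE SAMPLES

In practice, the calibration map conditions on principal components of $\boldsymbol Z$, a case that (3) does not cover. More generally, let $V$ be any function of $\boldsymbol Z$. Define $H_v^{(k)}$ by (1), with $\hat F^{(k)}_{\boldsymbol Z}(Y)$ in place of $\hat F^{(k)}(Y)$ and the expectation taken given $V=v$. Update the model by $\hat F_{\boldsymbol z}^{(k+1)}=H_{V(\boldsymbol z)}^{(k)}\circ\hat F_{\boldsymbol z}^{(k)}$. The choice $V=\boldsymbol Z$ gives conditional calibration, and a constant $V$ gives marginal calibration.

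**Theorem 4 (Distribution-free calibration rate).**

*(a) For every model $Q_0$ and every $k\ge0$,*
$$d_\infty(Q_{k+1},Q_k)\le\frac{d_\infty(Q_0,P)}{k+1}.$$
*The same bound holds for the total variation distance between the laws of $(Y,\delta)$ under $Q_k$ and under $P$. As a bound valid for all $G$, the displayed inequality cannot be improved by more than a factor $e$.*

*(b) Suppose that $\hat F^{(0)}_{\boldsymbol Z}(Y)$ has no atoms given $V=v$. Then, with no independence assumption on $T$ and $C$,*
$$\sup_{x\in[0,1]}|H_v^{(k)}(x)-x|\le\frac1{k+1}.$$

Because Theorem 1 allows atoms, it also applies to data. Take observations $(y_i,\delta_i)$ with $y_i>0$, and positive weights $w_i$ summing to one. Efron's algorithm is
$$\hat F^{(k+1)}(t)=\sum_iw_i\,\mathbb I(y_i\le t)\left\{\delta_i+(1-\delta_i)\frac{\hat F^{(k)}(t)-\hat F^{(k)}(y_i)}{1-\hat F^{(k)}(y_i)}\right\}.$$

**Corollary 2 (Efron's algorithm).** *Let $F_{\mathrm{KM}}$ be the weighted Kaplan–Meier CDF and let $n(t)=\sum_iw_i\mathbb I(y_i\ge t)$. If $\hat F^{(0)}(0)=0$ and $\hat F^{(0)}(\max_iy_i)<1$, then*
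$$|\hat F^{(k)}(t)-F_{\mathrm{KM}}(t)|\le\{1-n(t)\}^k\qquad\text{for all }t<\max_iy_i.$$

With $n$ equally weighted observations, $\lceil n\log(1/\epsilon)\rceil$ iterations thus give uniform accuracy $\epsilon$. This is a quantitative form of Theorem 3.2 of Bačák (2026).

## 5 EXAMPLES

**Proportional censoring** Let $F$ be continuous and $1-G=S^\alpha$ with $\alpha>0$ (Koziol & Green, 1976). Then $\gamma(v)=1-v^\alpha$, $\pi=\alpha/(1+\alpha)$ and $N_r(\epsilon)\sim\epsilon^{-\alpha}/\alpha$ as $\epsilon\to0$. For each fixed $r$, Theorem 3 gives
$$\rho_k(r)\asymp k^{-(1-\pi)/\pi}.$$
At censoring rates of 30%, 60% and 90%, the orders are $k^{-7/3}$, $k^{-2/3}$ and $k^{-1/9}$. Above 50% censoring, the worst-case CDF error decays more slowly than the calibration error in Theorem 4.

**Heavy-tailed censoring** Let $S(t)=e^{-t}$ and $G(t)=e^{-1/t}$. Then $N_r(\epsilon)=(\log^2\epsilon-\log^2r)/2$, so for each fixed $r$,
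$$\rho_k(r)\asymp e^{-\sqrt{2k}}.$$
This rate cannot be read off from finite-horizon factors. Optimizing the horizon gives $\inf_\tau\{G(\tau)^k+S(\tau)\}\asymp e^{-\sqrt k}$, which is too large. Averaging the pointwise factor gives $\mathbb E\,G(T)^k=e^{-(2+o(1))\sqrt k}$, which is too small.

**Dependence on the censoring rate** Let $S(t)=e^{-t}$ and $G(t)=\min(1,ae^t)$ with $0<a<1$. Then $\rho_1(1)=\pi=a\{1+\log(1/a)\}$, whereas $\epsilon_1(1)=a^{1-1/e}$. Their ratio tends to zero with $a$. Hence the factor $\pi/2$ in (6) cannot be replaced by a universal constant.

## 6 CONCLUSION

We determined the exact worst-case error of population self-correction under arbitrary independent right censoring, and evaluated it up to explicit constants. We also showed that the calibration error decays at a distribution-free rate. Under heavy censoring, the guarantee for calibration is much faster than the best possible guarantee for the full CDF.

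The analysis has limits. Apart from Corollary 2, it concerns exact calibration maps and does not control kernel estimation error across iterations. The lower bounds apply to this iteration and do not restrict other procedures, such as direct product-limit estimation. Finally, we do not claim that the constants in (6) are optimal.

## APPENDIX

## A THEORETICAL RESULTS AND PROOFS

**Assumptions** We use only the setting of Section 3.1 and the hypotheses stated in each result.

**Remark.** The proofs of Lemma 1, of (4) and (5), and of the upper bounds in Theorem 4(a) remain valid when $P$ has an atom at $\infty$, provided that $Y$ is finite. In that case $S(t)=P(t,\infty]$ and $S(\infty)=0$. We need this extension only for Theorem 4(b).

### A.1 THE CORRECTION OPERATOR

For a model $Q$, let $\theta_Q=S/S_Q$ on $\{S>0\}$ and $\theta_Q=0$ elsewhere. Taking expectations in (2) gives
$$\mathcal TQ(dt)=\mathbb P(C\ge t)\,P(dt)+\mathbb E[\theta_Q(C)\mathbb I(C<t)]\,Q(dt)\tag{7}$$
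and
$$S_{\mathcal TQ}(t)=\mathbb P(C\ge t)S(t)+S_Q(t)\,\mathbb E[\theta_Q(C)\mathbb I(C<t)]=S_Q(t)\,\mathbb E\,\theta_Q(C\wedge t).\tag{8}$$
By (8), $\mathcal TQ$ is again a model. By (2), $\mathcal TP=P$.

If $\theta_Q$ is nonincreasing, then so is $\theta_{\mathcal TQ}$. Indeed, on $\{S>0\}$, (8) then gives
$$1/\theta_{\mathcal TQ}(t)=\mathbb E\max\{1,\theta_Q(C)/\theta_Q(t)\},\tag{9}$$
which is nondecreasing in $t$. We abbreviate $S_k=S_{Q_k}$ and $\theta_k=\theta_{Q_k}$.

**Lemma 1.** *If the CDF of $Q_0$ is strictly increasing on $[0,\infty)$, the iterations (1) and (2) produce the same CDFs.*

*Proof.* Suppose that they agree at step $k$, and fix $t<\infty$. By (2) and independence,
$$Q_{k+1}(0,t]=\mathbb E\left[\mathbb I(Y\le t)\left\{\delta+(1-\delta)\frac{\hat F^{(k)}(t)-\hat F^{(k)}(Y)}{1-\hat F^{(k)}(Y)}\right\}\right].\tag{10}$$
The integrand differs from that of $H^{(k)}(\hat F^{(k)}(t))$ only when $Y$ lies in the interval
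$$M=\{y\in(t,\infty):\hat F^{(k)}(y)=\hat F^{(k)}(t)\}.$$
A censored observation in $M$ contributes zero to both expressions. For $k=0$, the set $M$ is empty. For $k\ge1$, (7) gives $\mathbb P(Y\in M,\delta=1)\le Q_k(M)=0$. The iterations therefore agree at step $k+1$. □

### A.2 CONTRACTION BOUNDS

*Proof of Theorem 1.* Fix a Borel set $M\subseteq(0,\tau]$ and put $d=d_\tau(Q,P)$. If $c\ge\tau$ or $S(c)=0$, then $K_cQ(M)=P(M)$. Otherwise we use an elementary estimate for the effect of conditioning on total variation. Set
$$M_1=M\cap(c,\infty],\qquad M_2=(c,\infty]\setminus M,\qquad a=Q(M_1)/S_Q(c).$$
Since $aQ(M_2)=(1-a)Q(M_1)$,
$$K_cQ(M)-P(M)=aP(M_2)-(1-a)P(M_1)=a(P-Q)(M_2)-(1-a)(P-Q)(M_1).$$
The middle expression has absolute value at most $S(c)$. The last has absolute value at most $d$, because both $M_1$ and the complement of $M_2$ lie in $(0,\tau]$. Averaging over $C$ proves (4), and (5) follows by iteration.

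For optimality, fix $0<a<\tau$ and let $\eta=P(a,\tau]>0$. Form $Q_0$ from $P$ by moving the mass of $(a,\tau]$ to $\infty$. Then $d_\tau(Q_0,P)=S_0(\tau)-S(\tau)=\eta$.

The difference $S_0-S$ is nonnegative and nondecreasing on $[0,\infty)$, so $\theta_0$ is nonincreasing. By (9), so is every $\theta_k$. Applying (5) at horizon $a$ shows that $\theta_k=1$ on $[0,a]$. Hence (8) gives
$$S_{k+1}(\tau)-S(\tau)=S_k(\tau)\,\mathbb E[\theta_k(C\wedge\tau)-\theta_k(\tau)]\ge G(a)\{S_k(\tau)-S(\tau)\}.$$
Thus $|\hat F^{(k)}(\tau)-F(\tau)|\ge G(a)^kd_\tau(Q_0,P)$. Let $a\uparrow\tau$. □

*Proof of Proposition 1.* We insert a weight into the Hardy-type argument of Anonymous (2026, Appendix B.1). The set $\{G=0\}$ is $G$-null and can be ignored. Put $e_k=\hat F^{(k)}-F$ and $R=e_k/S_k=\theta_k-1$, which is bounded on $[0,\tau]$. Let $\bar R(t)=G(t)^{-1}\int_0^tR\,dG$. By (8),
$$e_{k+1}=G\,S_k\,(R-\bar R).$$
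Since $d(G\bar R^2)=(2R\bar R-\bar R^2)\,dG$, every $b\le\tau$ satisfies
$$\int_0^b(R-\bar R)^2dG=\int_0^bR^2dG-G(b)\bar R(b)^2\le\int_0^bR^2dG.$$
By the layer-cake formula, $\int_0^\tau w(R-\bar R)^2dG\le\int_0^\tau wR^2dG$ for every nonincreasing $w\ge0$. The choice $w=S_k^2G^{-2k}$ gives
$$\int_0^\tau e_{k+1}^2G^{-2k-2}\,dG\le\int_0^\tau e_k^2G^{-2k}\,dG.$$
Induction completes the proof. □

### A.3 THE EXACT WORST CASE

We prove Theorem 2. Stars and primes on $S_k$ and $\theta_k$ refer to the corresponding sequences of models.

**Step 1: reduction to models below $P$.** Suppose that $Q'\le Q$ as measures on $(0,\infty)$. Then $S_{Q'}\ge S_Q$, so $\theta_{Q'}\le\theta_Q$. By (7), $\mathcal TQ'\le\mathcal TQ$ on $(0,\infty)$.

Given $Q_0$ with $d_\infty(Q_0,P)\le r$, let $Q_0'$ equal the minimum of the measures $Q_0$ and $P$ on $(0,\infty)$, with the remaining mass at $\infty$. This is a model because $S_0'\ge S$. Write $Q_k'=\mathcal T^kQ_0'$ and $m_k=Q_k'(\{\infty\})$, so that $m_0=d_\infty(Q_0,P)\le r$.

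By order preservation, both $Q_k$ and $P$ dominate the restriction of $Q_k'$ to $(0,\infty)$, which has mass $1-m_k$. Therefore $d_\infty(Q_k,P)\le m_k$. It remains to show that $m_k\le\rho_k$, where $\rho_k=\rho_k(r)$.

**Step 2: a property of the extremal sequence.** The function $\theta_0^*=\min(S/r,1)$ is nonincreasing, so every $\theta_k^*$ is nonincreasing by (9). Evaluating (7) at $\infty$ gives
$$\rho_{k+1}=\rho_k\,\mathbb E\,\theta_k^*(C).\tag{11}$$
Since $\theta_k^*\ge S$, we have $\rho_k\ge r\pi^k>0$. On $\{S>0\}$, define
$$q_k^*=\rho_k/S_k^*,\qquad q_k'=m_k/S_k',$$
and set both to zero elsewhere. For $S(t)>0$, (8) and (11) give
$$S_{k+1}^*(t)/S_k^*(t)=\mathbb E\,\theta_k^*(C\wedge t)\ge\mathbb E\,\theta_k^*(C)=\rho_{k+1}/\rho_k.$$
Hence $q_{k+1}^*\le q_k^*$.

**Step 3: comparison.** We show by induction that $q_k'\le q_k^*$. On $\{S>0\}$, we have $q_0'\le\min(1,r/S)=q_0^*$.

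Assume the claim for $k$. Fix $t$ with $S(t)>0$ and put $\lambda=q_{k+1}^*(t)$. For a function $q$, define
$$\Gamma(q)=\mathbb E[S(C)q(C)\mathbb I(C\ge t)]+\Big(1-\frac{\lambda}{q_k^*(t)}\Big)\mathbb E[S(C)q(C)\mathbb I(C<t)]-\lambda\,\mathbb P(C\ge t)S(t).$$
The coefficient in parentheses is nonnegative by Step 2, so $\Gamma$ is nondecreasing in $q$.

By (7), $m_{k+1}=\mathbb E[S(C)q_k'(C)]$. For $c<t$, the induction hypothesis gives
$$\frac{S_k'(t)}{S_k'(c)}\,q_k^*(t)\ge\frac{S_k'(t)}{S_k'(c)}\,q_k'(t)=q_k'(c).$$
Substituting this into the first form of (8) yields $m_{k+1}-\lambda S_{k+1}'(t)\le\Gamma(q_k')$. For the starred sequence, the same calculation holds with equality. Consequently,
$$m_{k+1}-\lambda S_{k+1}'(t)\le\Gamma(q_k')\le\Gamma(q_k^*)=\rho_{k+1}-\lambda S_{k+1}^*(t)=0.$$
This is $q_{k+1}'(t)\le q_{k+1}^*(t)$, which completes the induction. Taking $t=0$ gives $m_k\le\rho_k$.

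**Step 4: attainment.** On $(0,\infty)$ we have $Q_0^*\le P$, so $d_\infty(Q_0^*,P)=r$. Moreover, $S_k^*(t)-S(t)\to\rho_k$ as $t\to\infty$. Thus $Q_0^*$ attains both maxima.

Now let $F$ be continuous. Replace the atom of $Q_0^*$ at $\infty$ by $r$ times the exponential law with mean $n$. The resulting CDF is continuous, strictly increasing and has no mass at $\infty$. The model is within distance $r$ of $P$, since the two measures share a component of mass $1-r$.

As $n\to\infty$, its survival function converges to $S_0^*$ at every finite time. The integrand $S_Q(t)\theta_Q(C\wedge t)$ in (8) is at most one. By dominated convergence and induction, the survival function of its $k$th iterate converges to $S_k^*$ at every finite time. The lower limit of its uniform error is therefore at least $\sup_t\{S_k^*(t)-S(t)\}=\rho_k$. □

### A.4 RATE OF THE EXTREMAL SEQUENCE

**A scalar recursion.** Let $U=\min\{S(C)/r,1\}$, so that $\mathbb EU\ge\pi$. For $w\in[0,1]$, define
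$$\vartheta_0(w)=w,\qquad\vartheta_{j+1}(w)=\frac{\vartheta_j(w)}{\mathbb E\,\vartheta_j(U\vee w)},\qquad s_k(w)=\prod_{j=0}^{k-1}\mathbb E\,\vartheta_j(U\vee w).$$
By induction, as in (9), each $\vartheta_j$ is nondecreasing, with $\vartheta_j(0)=0$ and $w\le\vartheta_j(w)\le1$. By (8), $\theta_j^*(t)=\vartheta_j(\min\{S(t)/r,1\})$. Thus (11) gives
$$\rho_k(r)=r\,s_k(0).$$
The product telescopes to $s_k(w)\vartheta_k(w)=w$. Hence $s_k(w)\ge w$, and $s_k(w)/w$ is nonincreasing. From its definition, $s_k$ is nondecreasing.

**Quantile coordinates.** For $x\in(0,1)$, let $u(x)=\inf\{w\ge0:\mathbb P(U>w)\le x\}$. This function is nonincreasing, and $u(x)>w$ if and only if $x<\mathbb P(U>w)$. In particular, $u$ of a uniform variable has the law of $U$. Put $x_*=\mathbb P(U>0)$ and
$$A_j(x)=\int_0^x\vartheta_j(u(y))\,dy,\qquad B_k(x)=\prod_{j=0}^{k-1}A_j(x)\le B_k(1)=s_k(0).$$
Each $A_j$ is Lipschitz, and it is positive on $(0,1]$. If $u\ge w$ on $(0,x)$ and $u\le w$ on $(x,1)$, then
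$$\mathbb E\,\vartheta_j(U\vee w)=A_j(x)+(1-x)\vartheta_j(w).\tag{12}$$

Let $\phi(x)=1/\log(1/x)$, with $\phi(0)=0$ and $\phi(1)=\infty$. For $w\in(0,1]$, a change of variable and Tonelli's theorem give
$$J(w):=N_r(rw)=\int_w^1\phi\big(\mathbb P(U>v)\big)\frac{dv}v=\int_0^{\mathbb P(U>w)}\log\frac{u(y)}w\,d\phi(y).\tag{13}$$

The following lemma is the main estimate. The gap between its two differential bounds does not depend on $k$.

**Lemma 2.** *Fix $k\ge1$ and put $L(x)=\log s_k(u(x))$. For all $x\in(0,x_*)$,*
$$x^ku(x)\le B_k(x)\le x^k.\tag{14}$$
*Almost everywhere on $(0,x_*)$,*
$$\Big(L-\frac1\phi\Big)\phi'\ \le\ (\phi\log B_k)'\ \le\ L\,\phi'.\tag{15}$$

*Proof.* Fix $x\in(0,x_*)$. Write $h=\log(1/x)$, $\vartheta_j=\vartheta_j(u(x))$ and $A_j=A_j(x)$. Monotonicity gives $x\vartheta_j\le A_j\le x$. Hence $z_j=x\vartheta_j/A_j$ lies in $[\vartheta_j,1]$.

By (12), $L-\log B_k=\sum_{j<k}a_j$, where
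$$a_j=\log\frac{A_j+(1-x)\vartheta_j}{A_j}=\log\Big(1+\frac{1-x}{x}z_j\Big)=-\log\big(1-(1-x)\vartheta_{j+1}\big).$$
The function $z\mapsto\log(1+z(1-x)/x)$ is concave, and $z\mapsto-\log(1-(1-x)z)$ is convex. Both equal $0$ at $z=0$ and $h$ at $z=1$. Therefore
$$hz_j\le a_j\le h\vartheta_{j+1}.\tag{16}$$
In particular $a_j\le h$, so $B_k(x)\ge x^ks_k(u(x))\ge x^ku(x)$. Together with $A_j\le x$, this proves (14).

Next, shifting the index costs at most one:
$$\sum_{j<k}\vartheta_{j+1}\le1+\sum_{j<k}\vartheta_j\le1+\sum_{j<k}z_j.$$
Summing (16) therefore gives
$$L-h\le\log B_k+h\sum_{j<k}z_j\le L.$$
Almost everywhere, $(\log B_k)'=x^{-1}\sum_{j<k}z_j$. Since $\phi=1/h$ and $\phi'=1/(xh^2)$,
$$(\phi\log B_k)'=\phi'\Big(\log B_k+h\sum_{j<k}z_j\Big).$$
This proves (15). □

The function $\phi\log B_k$ is locally Lipschitz on $(0,1)$, so (15) can be integrated.

**Upper bound in Theorem 3.** Suppose that $\epsilon\in(0,1]$ and $J(\epsilon)\le k$. It suffices to show that $s_k(0)\le4\epsilon$. Put $w=2\epsilon$. Since $s_k(0)\le1$, we may assume $w<1$.

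Let $x=\mathbb P(U>w)$. If $x=0$, then $s_k(0)\le\mathbb EU\le w$. Otherwise, (13) gives
$$J(w)+\phi(x)\log2\le J(\epsilon)\le k,\tag{17}$$
and in particular $x<1$.

For $y<x$ we have $u(y)>w$, so $L(y)\le\log s_k(w)+\log(u(y)/w)$. By (14), $\phi(\eta)\log B_k(\eta)\le-k$ for $0<\eta<x$. Integrate the upper inequality in (15) over $(\eta,x)$ and let $\eta\downarrow0$. Using (13) and (17), we obtain
$$\phi(x)\log B_k(x)\le-k+\phi(x)\log s_k(w)+J(w)\le\phi(x)\log\frac{s_k(w)}2.$$
Thus $B_k(x)\le s_k(w)/2$.

By (12), $s_{j+1}(w)=A_j(x)s_j(w)+(1-x)w$. Since $s_0=B_0=1$ and $A_j(x)\le x$, induction gives $s_k(w)\le w+B_k(x)$. Combining the two bounds yields
$$s_k(0)\le s_k(w)\le2w=4\epsilon.$$

**Lower bound in Theorem 3.** Write $\beta=s_k(0)$ and $x_0=\pi/2$. From $\pi\le\mathbb EU\le x_0+u(x_0)$ we get $u(x_0)\ge x_0$, so $x_0<x_*$. By (14),
$$\beta\ge B_k(x_0)\ge x_0^{k+1}.\tag{18}$$

For $x\in(x_0,x_*)$, integrate the lower inequality in (15) over $(x_0,x)$. Using $\beta\ge B_k(x)$, (18) and $L\ge\log u$, we find
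$$\phi(x)\log\beta\ge-(k+1)+\int_{x_0}^x\log u\,d\phi-\log\frac{\phi(x)}{\phi(x_0)}.$$
Because $\log u\le0$, it follows that
$$\int_0^x\log\frac u\beta\,d\phi\le k+1+\log\frac{\phi(x)}{\phi(x_0)}.\tag{19}$$

Set $w=\beta/x_0$. We claim that
$$\int_0^x\log\frac uw\,d\phi\le k\qquad\text{for every }x\in(0,x_*).\tag{20}$$
For $x\le x_0$, (18) gives $w\ge x_0^k$, so the integral is at most $\phi(x_0)\,k\log(1/x_0)=k$. For $x>x_0$, put $R=\phi(x)/\phi(x_0)$. By (19), the integral is at most $k+1+\log R-R\le k$. This proves (20).

Any $w>0$ satisfying (20) obeys $\epsilon_k(r)\le rw$. This is trivial if $w\ge1$. If $w<1$, then (13) gives $J(w)\le k$, either because $\mathbb P(U>w)=0$ or by letting $x\uparrow\mathbb P(U>w)$ in (20). We conclude that $\epsilon_k(r)\le r\beta/x_0=2\rho_k(r)/\pi$.

**Asymptotic lower bound.** Suppose that $S(C)>0$ almost surely, so $x_*=1$. Fix $\lambda>1$ and now take $w=\lambda\beta$. Since $\phi(x)\to\infty$ as $x\uparrow1$, there is an $x_1\in(x_0,1)$, independent of $k$, such that
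$$1+\log\frac{\phi(x)}{\phi(x_0)}\le\phi(x)\log\lambda\qquad\text{for }x\in[x_1,1).$$
For these $x$, (19) implies the inequality in (20).

Fix $x_2\in(x_1,1)$. By (14), $w\ge x_2^ku(x_2)\ge x_1^k$ for all large $k$. This gives the inequality in (20) for $x\le x_1$ as well. Hence $\epsilon_k(r)\le\lambda\rho_k(r)$ for all large $k$. Letting $\lambda\downarrow1$ completes the proof of Theorem 3. □

*Proof of Corollary 1.* If $\gamma(v)<1$ for all $v>0$, then $N_r(\epsilon)$ is finite for every $\epsilon>0$, because $\gamma$ is nonincreasing. Hence $\epsilon_k(r)\to0$. If $\gamma(v)=1$ for some $v>0$, then $\epsilon_k(r)\ge\min(v,r)$ for all $k$. The first claim follows from (6).

For the second, $\mathbb E\,\vartheta_j(U)\le x_*$ and (14) give $x^ku(x)\le s_k(0)\le x_*^k$ for every $x\in(0,x_*)$. Take $k$th roots, let $k\to\infty$, and then let $x\uparrow x_*=\mathbb P(S(C)>0)$. □

### A.5 CALIBRATION ERROR

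*Proof of Theorem 4(a).* Fix a model $Q$, a time $c$ and a Borel set $M\subseteq(0,\infty]$. Let $a=Q(M\mid(c,\infty])$, or $a=0$ if $S_Q(c)=0$. Since $S(c)-S_Q(c)=-(P-Q)(0,c]$,
$$K_cQ(M)-Q(M)=(1-a)(P-Q)\big(M\cap(0,c]\big)-a(P-Q)\big((0,c]\setminus M\big).$$
The absolute value is at most $d_c(Q,P)$. Averaging over $C$ and applying (5),
$$d_\infty(Q_{k+1},Q_k)\le\mathbb E\,d_C(Q_k,P)\le d_\infty(Q_0,P)\,\mathbb E\,G(C-)^k.$$
The last expectation is the probability that $C$ strictly exceeds $k$ independent copies of itself. By symmetry, it is at most $1/(k+1)$.

Given $C=c$, the pair $(Y,\delta)$ is a function of $T$ that is constant on $(c,\infty]$. Thus $\mathbb E\,d_C(Q_k,P)$ also bounds the distance between the two observed-data laws.

For sharpness, let $C=0$ with probability $x=k/(k+1)$ and $C=\infty$ otherwise. Then $\mathcal TQ=xQ+(1-x)P$, so
$$d_\infty(Q_{k+1},Q_k)=x^k(1-x)\,d_\infty(Q_0,P)\ge\frac{d_\infty(Q_0,P)}{e(k+1)}.\qquad\square$$

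*Proof of Theorem 4(b).* Condition on $V=v$. The variable $Y'=-\log(1-\hat F^{(0)}_{\boldsymbol Z}(Y))$ has no atoms and lies in $(0,\infty)$ almost surely. Define
$$\Psi^{(0)}(t)=1-e^{-t},\qquad\Psi^{(k+1)}=H_v^{(k)}\circ\Psi^{(k)}.$$
By induction, $\hat F_{\boldsymbol Z}^{(k)}(Y)=\Psi^{(k)}(Y')$. Thus $(\Psi^{(k)})$ is the iteration (1) for the data $(Y',\delta)$.

We represent these data by independent latent times, following Tsiatis (1975). Let $D(t)=\mathbb P(Y'>t)$. On $\{D>0\}$, define
$$\Lambda_j(t)=\int_0^t\frac{\mathbb P(Y'\in ds,\ \delta=j)}{D(s)},\qquad j=0,1.$$
Since $D$ is continuous, $e^{-\Lambda_0-\Lambda_1}=D$. Take independent $T'$ and $C'$ with survival functions $e^{-\Lambda_1}$ and $e^{-\Lambda_0}$ on $\{D>0\}$, placing any remaining mass at $\infty$. Their event and censoring subdistributions are $D\,d\Lambda_1$ and $D\,d\Lambda_0$, which together have mass one. Hence $(T'\wedge C',\mathbb I(T'\le C'))$ has the law of $(Y',\delta)$, and $\mathbb P(T'=\infty)\,\mathbb P(C'=\infty)=0$.

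By the remark at the start of this appendix, Lemma 1 and part (a) apply to $(T',C')$. By (7), no iterate has an atom, including at $\infty$. The range of $\Psi^{(k)}$ therefore contains $[0,1)$. As $H_v^{(k)}(1)=1$,
$$\sup_{x\in[0,1]}|H_v^{(k)}(x)-x|=\sup_{t<\infty}|\Psi^{(k+1)}(t)-\Psi^{(k)}(t)|\le\frac1{k+1}.\qquad\square$$

### A.6 EFRON'S ALGORITHM

*Proof of Corollary 2.* Let $t_1<\dots<t_m$ be the distinct observed times. Let $a_j$ and $c_j$ be the total weights of events and censorings at $t_j$, and put $n_j=n(t_j)$.

Give $T$ the discrete hazard $a_j/n_j$ at $t_j$, with any remaining mass at $t_m+1$. Its CDF is $F_{\mathrm{KM}}$ on $[0,t_m]$. Give an independent $C$ the hazard $c_j/(n_j-a_j)$ at $t_j$ for $j<m$, and hazard one at $t_m$. For $j<m$,
$$\Big(1-\frac{a_j}{n_j}\Big)\Big(1-\frac{c_j}{n_j-a_j}\Big)=\frac{n_{j+1}}{n_j}.$$
Hence $\mathbb P(Y\ge t_j)=n_j$, and $(Y,\delta)$ has the weighted empirical law. By (10), Efron's algorithm is the iteration (2) for this pair.

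Move the initial mass beyond $t_m$ to $\infty$. This makes the initial distribution a model and leaves all iterates on $[0,t_m]$ unchanged. The claim now follows from (5), since $G(t-)\le1-\mathbb P(Y\ge t)=1-n(t)$. □
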